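\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Delay-Aware Coding of Many Flows at One Relay:\\ The Ratio $e/(e-1)$ Is Approached but Never Reached}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a relay that can combine one packet from each of $k$ flows into a single broadcast. The relay pays $C>1$ for each broadcast and one unit for each packet held for a slot. The channel is noiseless, the number of broadcasts per slot is unrestricted, and the traffic is chosen by an oblivious adversary. For two flows, one of which never waits, Hsu gave a randomized online algorithm whose competitive ratio tends to $\frac{e}{e-1}$ as $C$ grows. We ask how the ratio deteriorates when there are many flows and all of them can wait. We show that it never exceeds $\frac{e}{e-1}$. Moreover, the optimal ratio for $k$ flows, taken at the worst $C$, is \emph{strictly smaller} than $\frac{e}{e-1}$ for every $k$ and \emph{converges} to $\frac{e}{e-1}$ as $k\to\infty$. Our main algorithm draws a discounted price at random and keeps its number of broadcasts equal to that of the best schedule in hindsight at that price. Its guarantee holds for all holding costs that are monotone and submodular in the cumulative schedule. When one flow never waits and its transmissions are not charged, as in Hsu's formulation, the algorithm attains the exact optimal ratio for every $k$ and every $C$.
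\end{abstract}

\section{Introduction}

Wireless network coding is not limited to two flows. Suppose that $k$ flows cross at a relay, and that the destination of each flow has sent or overheard the packets of the other flows. The relay can then broadcast the XOR of one packet from each flow, and every destination can extract its own packet \cite{katti}. One broadcast replaces as many as $k$ uncoded transmissions.

The full saving needs all $k$ queues to be non-empty, so the relay has to weigh waiting against sending an incomplete combination. Hsu \cite{hsu} studied this trade-off for $k=2$ in adversarial traffic. When the packets of one flow leave upon arrival, he split the problem into one ski-rental problem for each packet of the other flow, and obtained a competitive ratio tending to $\frac{e}{e-1}\approx1.58$. He left open the ratio for the original system in which both queues can wait.

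With many flows, more is at stake. A relay that never waits is within a factor of two of the optimum when $k=2$, but can lose a factor close to $k$ in general. The usual ways of reducing the problem to ski rental are also unavailable. The best partners of a packet depend on future arrivals, and a broadcast leaves a $k$-dimensional backlog behind instead of resetting the system. This paper asks: \emph{how does the optimal competitive ratio depend on the number of flows that are coded together?}

\subsection{Contributions}

We consider one relay with a noiseless channel, no limit on the number of broadcasts per slot, and an oblivious adversary. For a transmission cost $C>1$, let
\begin{equation}\label{eq:rho}
\rho(C)=\left(1-\frac{\lfloor C\rfloor}{C}\Big(1-\frac1C\Big)^{\lfloor C\rfloor}\right)^{-1}<\frac{e}{e-1}.
\end{equation}
\begin{enumerate}
\item We give a polynomial-time randomized algorithm that is $\rho(C)$-competitive for any number of flows, all of which can wait (Corollary~\ref{cor:relay}).
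\item Let $R_k$ be the optimal randomized ratio for $k\ge2$ flows, maximized over $C$. We prove (Theorems~\ref{thm:lower} and~\ref{thm:strict}) that
\[
\frac{10^{-8}}{k}\;\le\;\frac{e}{e-1}-R_k\;\le\;4\Big(1-\frac1e\Big)^{\lfloor\sqrt{\log_2k}\rfloor}.
\]
Thus, $\frac{e}{e-1}$ is the best constant that is valid for all $k$, and is not the best constant for any single $k$.
\item If one flow never waits and its transmissions are not charged, which is the objective analyzed in \cite{hsu}, then $\rho(C)$ is exactly optimal for every $C$ and any number of waiting flows (Theorem~\ref{thm:urgent}).
\item The first and third results rest on a general theorem. Every sequence of non-negative holding costs that are monotone and submodular in the sense of Definition~\ref{def:adm} admits the ratio $2$ deterministically and $\frac{e}{e-1}$ with randomization (Theorem~\ref{thm:main}). This covers weighted packets, convex backlog costs, and TCP acknowledgment with a bounded batch size.
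\end{enumerate}

\subsection{Related works}

The trade-off between delay and transmissions at a two-way relay was studied for stochastic traffic in \cite{ciftcioglu,wait} and for adversarial traffic in \cite{hsu}. We know of no earlier competitive analysis for $k\ge3$.

If every queue receives at most one packet, our model becomes the TCP acknowledgment problem \cite{dooly}. For that problem, Seiden \cite{seiden} proved the lower bound $\frac{e}{e-1}$, and Karlin, Kenyon, and Randall \cite{kkr} matched it; see \cite{bjn} for a primal-dual proof. We borrow from \cite{kkr} the idea of randomizing over a discounted threshold with an exponential density. Our lower bound on $R_k$ is a version of Seiden's in which the number of packets is tracked. The discrete distributions behind $\rho(C)$ are those of ski rental \cite{kmmo}. Recent extensions treat more general delay functions when an acknowledgment clears all packets \cite{bhore}, and subadditive or capacitated services when a service is charged only for its longest wait \cite{lu1,lu2}. In our model, a broadcast clears only part of the backlog and every packet is charged for its own wait.

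Two earlier algorithms are close to ours in spirit. Wang, Li, and Liang \cite{wang} reserve a cloud instance when hindsight shows that one should have been reserved, and obtain the ratios $2$ and $\frac{e}{e-1}$ when reserved instances are free to use. That cost is a special case of ours. Lin \emph{et al.} \cite{lin} bound the offline optimum of a one-dimensional provisioning problem by optima of truncated inputs. Our structural tools are also classical: lattice exchange arguments \cite{topkis}, multimodularity of queueing costs \cite{hajek,altman}, and midpoint rounding \cite{murota}. What we add is that these properties alone give the optimal competitive ratio, together with a quantitative bound on the gain from midpoint rounding (Lemma~\ref{lem:frames}) that separates each finite $k$ from the limit.

\section{System overview}

\subsection{Network model}

Time is slotted, and the relay keeps one queue for each of $k\ge2$ flows. The queues are initially empty. Packets arrive at the beginning of a slot. Let $a_i(t)$ be the number of packets that have arrived at queue~$i$ in slots $1,\dots,t$, with $a_i(0)=0$. An \emph{arrival pattern} consists of finitely many packets; we write $N$ for their number.

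After seeing the arrivals of slot $t$, the relay makes $D(t)\in\{0,1,2,\dots\}$ transmissions. Each one removes a packet from every non-empty queue. The backlog of queue~$i$ at the \emph{end} of slot~$t$ is therefore
\[
Q_i(t)=\max\{Q_i(t-1)+a_i(t)-a_i(t-1)-D(t),\,0\}.
\]
We describe a \emph{schedule} by its cumulative counts $S(t)=D(1)+\dots+D(t)$, with $S(0)=0$. Unrolling the recursion gives the backlog under $S$ as
\begin{equation}\label{eq:lindley}
Q_i^S(t)=\max_{0\le s\le t}\big\{a_i(t)-a_i(s)-S(t)+S(s)\big\}.
\end{equation}
Each term in the maximum is a lower bound on the backlog however packets are assigned to the transmissions of $S$. Hence, leaving an available packet out of a transmission never helps.

\subsection{Problem formulation}

Let $|S|$ be the total number of transmissions, and let $H(S)=\sum_{t\ge1}\sum_{i=1}^kQ_i^S(t)$ be the total holding cost. For a transmission cost $C>1$, the \emph{total cost} is
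\[
J(S)=C\,|S|+H(S).
\]
For $k=2$, this is the total cost defined in \cite{hsu}. Let $\OPT=\min_SJ(S)$.

\begin{define}
An online algorithm chooses $D(t)$ from the arrivals up to slot $t$ and its own random bits. It is \textbf{$\gamma$-competitive} if $\E[J]\le\gamma\cdot\OPT$ for every arrival pattern fixed in advance. Let $R(k,C)$ be the infimum of the achievable $\gamma$, and let $R_k=\sup_{C>1}R(k,C)$.
\end{define}

\begin{problem}
Determine $\sup_kR_k$, and decide whether some finite $k$ attains it.
\end{problem}

Throughout, we write $r=\frac{e}{e-1}$.

\section{Arbitrarily many flows}

\subsection{Overview of the methodology}

We proceed in four steps.
\begin{enumerate}
\item We isolate two properties of the holding cost. The competitive analysis in this section uses nothing else about the queues, which is why $k$ does not appear in the ratio.
\item For a price $z$, Alg.~\ref{alg:count} matches the number of transmissions of the best schedule for the slots seen so far.
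\item We bound the holding cost of Alg.~\ref{alg:count} by the offline optimum at price $z$. Its number of transmissions is the derivative of that optimum in $z$.
\item Alg.~\ref{alg:rand} draws $z$ so that these two terms add up to a multiple of $\OPT$.
\end{enumerate}

\subsection{Admissible holding costs}

In this section, we let a schedule be any non-decreasing integer sequence, without requiring $S(0)=0$. Adding a constant to $S$ does not change its decisions $S(t)-S(t-1)$. We write $S\vee S'$ and $S\wedge S'$ for the pointwise maximum and minimum, which are again schedules.

\begin{define}\label{def:adm}
A function $h_t(S)\in[0,\infty)$ of $S(0),\dots,S(t)$ is an \textbf{admissible} holding cost for slot~$t$ if the following hold for all schedules $S$ and $S'$.
\begin{itemize}
\item \emph{Monotonicity}: if $S(t)-S(s)\ge S'(t)-S'(s)$ for all $0\le s\le t$, then $h_t(S)\le h_t(S')$.
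\item \emph{Submodularity}: $h_t(S\vee S')+h_t(S\wedge S')\le h_t(S)+h_t(S')$.
\end{itemize}
\end{define}

Monotonicity says that having transmitted more in every recent window cannot raise the present cost. It implies that $h_t$ is unchanged when a constant is added to $S$. Non-negative linear combinations of admissible costs are admissible.

\begin{lemma}\label{lem:block}
Let $f:\mathbb R\to[0,\infty)$ be convex and non-decreasing. Let $I\subseteq\{0,\dots,t\}$ be non-empty, and let $c_s\in\mathbb R$ for $s\in I$. Then $h_t(S)=f\big(\max_{s\in I}\{c_s-S(t)+S(s)\}\big)$ is admissible.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

By Eq.~\eqref{eq:lindley} and Lemma~\ref{lem:block} with $f(x)=\max\{x,0\}$, the relay's cost $h_t(S)=\sum_iQ_i^S(t)$ is admissible.

We now allow any sequence $h_1,h_2,\dots$ of admissible costs that is fixed in advance, where $h_t$ is revealed just before $D(t)$ is chosen. The total cost is $C$ times the number of transmissions plus $\sum_th_t(S)$, and $\OPT$ is its infimum.

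\subsection{Count-matching algorithm}

For a \emph{price} $z>0$ and a horizon $t\ge0$, define
\[
J_t^z(S)=z\big(S(t)-S(0)\big)+\sum_{\tau=1}^th_\tau(S),\qquad V_t(z)=\min_SJ_t^z(S).
\]
There is no charge for anything after slot $t$; in particular, packets may be left in the queues. The minimum is attained because $z>0$ and $h_\tau\ge0$. If the costs are integer-valued, it is also attained for $z=0$, and we then allow that price.

Let $m_t(z)$ be the smallest number of transmissions among the minimizers. Note that $V_0(z)=m_0(z)=0$. Alg.~\ref{alg:count} copies this number and ignores the slots in which the minimizer transmits.

\begin{algorithm}[t]
\small
\KwIn{a price $z$}
\For{each slot $t=1,2,\dots$}{
Observe $h_t$ and compute $m_t(z)$\;
Make $m_t(z)-m_{t-1}(z)$ transmissions\;
}
\caption{Count-matching algorithm.}\label{alg:count}
\end{algorithm}

\begin{example}
Let $k=4$ and $z=5$. Queues 1, 2, and 3 each receive a packet in slot~1, and queue~4 receives one in slot~2. Then $m_1(z)=0$. For $t\ge2$, never transmitting costs $4t-1$, one transmission in slot~1 costs $t+4$, and one transmission in slot~2 costs $8$. Every other schedule costs more than $8$. The minimizer thus transmits in slot~1 when $t=2,3$ and in slot~2 when $t\ge5$. Although its timing is revised, its count stays at one. Alg.~\ref{alg:count} transmits once, in slot~2.
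\end{example}

\subsection{Analysis of Alg.~\ref{alg:count}}

Fix $z$ and write $m_t=m_t(z)$. Let $P_t$ be a minimizer of $J_t^z$ with $P_t(0)=0$ and $P_t(t)=m_t$. The next lemma shows that a revision never postpones a transmission beyond the slot in which Alg.~\ref{alg:count} has made it.

\begin{lemma}\label{lem:ahead}
For all $0\le s\le t$, we have $P_t(s)\ge m_s$.
\end{lemma}
\begin{proof}
Suppose that $\delta=m_s-P_t(s)>0$. On $\{0,\dots,s\}$, define
\[
U=P_t\vee(P_s-\delta),\qquad L=P_t\wedge(P_s-\delta).
\]
Both equal $P_t(s)$ in slot $s$, while $U(0)=0$ and $L(0)=-\delta$. Hence, up to slot $s$, schedule $U$ makes $m_s-\delta$ transmissions, as $P_t$ does, and $L$ makes $m_s$ transmissions, as $P_s$ does. Submodularity gives
\[
J_s^z(U)+J_s^z(L)\le J_s^z(P_t)+J_s^z(P_s).
\]
Since $U$ makes fewer than $m_s$ transmissions, it does not minimize $J_s^z$. Thus $J_s^z(U)>J_s^z(P_s)$, and so $J_s^z(L)<J_s^z(P_t)$.

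Extend $L$ by $L(\tau)=P_t(\tau)$ for $s<\tau\le t$. The two schedules make the same decisions after slot $s$. For such $\tau$ and every $s'\le\tau$, we have $L(\tau)-L(s')\ge P_t(\tau)-P_t(s')$, because $L\le P_t$. Monotonicity gives $h_\tau(L)\le h_\tau(P_t)$. Therefore $J_t^z(L)<J_t^z(P_t)$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:holding}
The sequence $M_z(t)=m_t(z)$ is non-decreasing, so Alg.~\ref{alg:count} is well defined and produces the schedule $M_z$. Moreover, $\sum_{\tau=1}^th_\tau(M_z)\le V_t(z)$ for all $t$.
\end{lemma}
\begin{proof}
For $s\le t$, Lemma~\ref{lem:ahead} gives
\[
M_z(t)-M_z(s)=P_t(t)-m_s\ge P_t(t)-P_t(s)\ge0.
\]
This proves the first claim and, by monotonicity, that $h_t(M_z)\le h_t(P_t)$. Next,
\[
V_t(z)=J_t^z(P_t)\ge J_{t-1}^z(P_t)+h_t(P_t)\ge V_{t-1}(z)+h_t(M_z).
\]
Summing over the slots proves the second claim.
\end{proof}

\begin{lemma}\label{lem:slope}
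The function $V_t$ is concave and non-decreasing, and its right derivative at $z$ is $m_t(z)$. If the holding costs are integer-valued, then $V_t$ is linear on $[j,j+1]$ for every integer $j\ge0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:slope}.
\end{proof}

\subsection{Randomized online scheduling algorithm}

Let $b=\lfloor C\rfloor$ and $q=1-\frac1C$. Define
\[
F_j=\rho(C)\Big(1-\frac bC\,q^{\,b-j}\Big)\quad(0\le j\le b),\qquad F_{b+1}=0.
\]
Then $1=F_0\ge F_1\ge\dots\ge F_{b+1}=0$, so these numbers are the tail probabilities of a distribution. Alg.~\ref{alg:rand} uses it when the costs are known to be integer-valued.

\begin{algorithm}[t]
\small
\eIf{the holding costs are known to be integer-valued}{
Draw $z\in\{0,\dots,b\}$ with $\Pr[z\ge j]=F_j$\;
}{
Draw $z\in(0,C)$ with density $\frac{e^{z/C}}{C(e-1)}$\;
}
Run Alg.~\ref{alg:count} with price $z$\;
\caption{Randomized online scheduling algorithm.}\label{alg:rand}
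\end{algorithm}

\begin{theorem}\label{thm:main}
For admissible holding costs, Alg.~\ref{alg:count} with $z=C$ is $2$-competitive, and Alg.~\ref{alg:rand} is $\frac{e}{e-1}$-competitive. In the integer-valued case, Alg.~\ref{alg:rand} is $\rho(C)$-competitive, and
\begin{equation}\label{eq:rhogap}
\rho(C)\le\frac{e}{e-1}-\frac1{8eC}.
\end{equation}
\end{theorem}
\begin{proof}
Since $V_t(C)\le\OPT$, it suffices to compare the cost of the first $t$ slots with $V_t(C)$ and then apply monotone convergence. By Lemma~\ref{lem:holding},
\begin{equation}\label{eq:cost}
J_t^C(M_z)\le C\,m_t(z)+V_t(z).
\end{equation}
For $z=C$, the right side is at most $2V_t(C)$.

Under the continuous distribution, Lemma~\ref{lem:slope} shows that the right side of Eq.~\eqref{eq:cost} has mean
\[
\frac1{e-1}\int_0^C\frac{d}{dz}\Big(e^{z/C}V_t(z)\Big)\,dz=\frac{e\,V_t(C)-V_t(0^+)}{e-1}\le r\,V_t(C).
\]

Under the discrete distribution, Lemma~\ref{lem:slope} gives $V_t(z)=V_t(0)+\sum_{j=0}^{z-1}m_t(j)$. The mean is therefore
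\[
V_t(0)+\sum_{j=0}^bm_t(j)\big(C(F_j-F_{j+1})+F_{j+1}\big).
\]
The coefficient of $m_t(j)$ is $C(F_j-qF_{j+1})$. It equals $\rho(C)$ for $j<b$ and $\rho(C)(C-b)$ for $j=b$. Since $V_t(C)=V_t(0)+\sum_{j<b}m_t(j)+(C-b)m_t(b)$, the mean is at most $\rho(C)V_t(C)$.

Finally, $\ln q\le-\frac1C-\frac1{2C^2}$, $xe^{-x}\le e^{-1}$, and $\frac bC\ge\frac12$ together give
\[
\frac bC\,q^b\le e^{-1}e^{-1/(4C)}\le\frac1e-\frac1{8eC}.
\]
The map $x\mapsto\frac1{1-x}$ has slope at least one on $[0,1)$, which yields Eq.~\eqref{eq:rhogap}.
\end{proof}

\begin{corollary}\label{cor:relay}
For a relay with any number $k$ of flows and any $C>1$, Alg.~\ref{alg:rand} is $\rho(C)$-competitive. Its decision in slot $t$ is found by solving one linear program of size $O(kt)$.
\end{corollary}
\begin{proof}
The relay's costs are admissible and integer-valued, which gives the ratio. For an integer price $z$, Lemma~\ref{lem:slope} shows that every minimizer at price $z+\frac12$ makes exactly $m_t(z)$ transmissions. Consider the following program, where $S(0)=W_i(0)=0$:
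\begin{align*}
\min\quad&\big(z+\tfrac12\big)S(t)+\sum_{\tau=1}^t\sum_{i=1}^k\big(a_i(\tau)-S(\tau)+W_i(\tau)\big)\\
\text{s.t.}\quad&S(\tau)\ge S(\tau-1),\quad W_i(\tau)\ge W_i(\tau-1),\quad S(\tau)-W_i(\tau)\le a_i(\tau)\quad\text{for all }i,\tau.
\end{align*}
For a fixed $S$, the best choice is $W_i(\tau)=\max_{0\le s\le\tau}\{S(s)-a_i(s)\}$. By Eq.~\eqref{eq:lindley}, the objective then equals $J_t^{z+1/2}(S)$. All constraints are difference constraints, so the constraint matrix is totally unimodular and an optimal vertex is integral.
\end{proof}

In particular, the corollary applies to the original two-queue system of \cite{hsu}, without a transmission constraint and against an offline optimum that can also hold packets in both queues.

\subsection{An urgent flow}

Suppose now that the packets of queue $k$ must be sent upon arrival. Their $N_k$ transmissions are unavoidable and can carry packets of the other queues. We call $J-CN_k$ the \emph{overhead}. For $k=2$, Hsu \cite{hsu} proved the ratio $1+\big((1+\frac1C)^{\lfloor C\rfloor}-1\big)^{-1}$ for the overhead. At $C=10$, this is about $1.627$, whereas $\rho(10)\approx1.535$.

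Both of our lower bounds use the following ski-rental calculation. Let $0<n<C$, and let $T\in\{1,2,\dots\}$ satisfy $\Pr[T>j]=(1-\frac nC)^j$. For every $j\in\{0,1,\dots,\infty\}$,
\begin{equation}\label{eq:ski}
\E\big[n\min\{j,T\}+C\cdot\one\{T>j\}\big]=C\Big(1-\big(1-\tfrac nC\big)^j\Big)+C\big(1-\tfrac nC\big)^j=C.
\end{equation}

\begin{theorem}\label{thm:urgent}
With one urgent flow, the optimal randomized competitive ratio for the overhead is exactly $\rho(C)$, for every $k\ge2$ and every $C>1$.
\end{theorem}
\begin{proof}
Let $S$ count only the transmissions beyond the unavoidable ones. The backlog of queue $i<k$ is given by Eq.~\eqref{eq:lindley} with $a_i-a_k$ in place of $a_i$. By Lemma~\ref{lem:block} and Theorem~\ref{thm:main}, the ratio $\rho(C)$ is achievable.

Conversely, let one packet arrive at queue~1 in slot~1 and one urgent packet arrive in slot $1+T$, where $T$ is as above with $n=1$. By Eq.~\eqref{eq:ski}, every deterministic algorithm has expected overhead at least $C$, and hence so does every randomized one. The expected optimal overhead is
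\[
\E[\min\{T,C\}]=\sum_{j=0}^{b-1}q^j+(C-b)q^b=C-bq^b=\frac{C}{\rho(C)}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:more}
By Lemma~\ref{lem:block}, Theorem~\ref{thm:main} also applies to the following settings.
\begin{enumerate}
\item A transmission removes up to $b_i$ packets from queue $i$, and slot $t$ charges $\sum_if_{i,t}(Q_i(t))$, where each $f_{i,t}$ is non-negative, non-decreasing, and convex. Here $Q_i(t)/b_i$ is given by Eq.~\eqref{eq:lindley} with $a_i/b_i$ in place of $a_i$. A single queue with a linear cost gives TCP acknowledgment with at most $b_1$ packets per acknowledgment.
\item Each packet has its own holding cost per slot, called its weight, and each queue sends its heaviest packet first. The packets of weight above $x$ obey Eq.~\eqref{eq:lindley} on their own, and the holding cost is the integral of their backlog over $x>0$. The same formula shows that this service order is optimal.
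\item The cost is the age of information over a reliable channel, $\sum_{s=0}^{t-1}\max\{1-S(t)+S(s),0\}$.
\item The cost is proportional to the demand not covered by reservations of duration $\tau$, namely $\max\{d_t-S(t)+S(\max\{t-\tau,0\}),0\}$. This recovers the case of \cite{wang} mentioned above.
\end{enumerate}
\end{remark}

\section{A fixed number of flows}

We return to the relay in which all $k$ queues can wait, and to the total cost $J$. Schedules again start at $S(0)=0$.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For every $k\ge2$,
\[
R_k\ge\liminf_{C\to\infty}R(k,C)\ge\frac{e}{e-1}-4\Big(1-\frac1e\Big)^{\lfloor\sqrt{\log_2k}\rfloor}.
\]
\end{theorem}
\begin{proof}
We send bursts of rapidly increasing sizes to unused queues and apply Eq.~\eqref{eq:ski} to each burst. See Appendix~\ref{app:lower}.
\end{proof}

With Corollary~\ref{cor:relay}, this gives $\sup_kR_k=\lim_kR_k=\frac{e}{e-1}$. It remains to show that no finite $k$ attains the limit. This does not follow from Eq.~\eqref{eq:rhogap}, whose margin vanishes as $C$ grows.

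\subsection{Ideas underlying the improved algorithm}

Fix an arrival pattern with $N\ge1$, and let $t_0$ be its last arrival slot. Let $V(z)=\min_S\{z|S|+H(S)\}$, so that $V(0)=0$ and $V(C)=\OPT$.

Suppose that $t\ge t_0+C$ and $z<C+1$. If some queue is non-empty at the end of slot~$t$, an additional transmission in slot $t_0$ saves at least $t-t_0+1>z$. Hence every minimizer of $J_t^z$ ends with empty queues, and $V_t(z)=V(z)$. By Lemmas~\ref{lem:holding} and~\ref{lem:slope}, for $0\le z\le C$,
\begin{equation}\label{eq:infinite}
H(M_z)\le V(z)=\int_0^z|M_x|\,dx.
\end{equation}
In particular, $M_z$ delivers every packet.

The bound $C|M_z|+V(z)$ is constant in $z$ when $|M_z|$ is proportional to $e^{-z/C}$. Changing the distribution of $z$ cannot improve the bound in that case. However, a very eager schedule then transmits almost $e$ times as often as a very patient one. We will show that a factor exceeding $2$ of this kind makes the \emph{average} of the two schedules cheaper than a random choice between them. The improvement thus comes from the inequality $e>2$.

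For schedules $X$ and $Y$ that deliver every packet with finitely many transmissions, define
\[
S^-=\Big\lfloor\frac{X+Y}2\Big\rfloor,\qquad S^+=\Big\lceil\frac{X+Y}2\Big\rceil,\qquad G=H(X)+H(Y)-H(S^-)-H(S^+),
\]
where rounding is applied in each slot. If $X$ and $Y$ are computed online, so are $S^-$ and $S^+$. Since $S^-+S^+=X+Y$, choosing between $S^-$ and $S^+$ with a fair coin has expected cost
\begin{equation}\label{eq:mid}
\tfrac12\big(J(X)+J(Y)-G\big).
\end{equation}

The next lemma shows that if the gain $G$ is small, then some schedule has nearly the holding cost of $X$ with only about twice the transmissions of $Y$.

\begin{lemma}\label{lem:frames}
For all such $X$ and $Y$ and every integer $\sigma\ge1$, there is a schedule $Z$ with
\[
|Z|\le2|Y|+\frac G\sigma\qquad\text{and}\qquad H(Z)\le H(X)+2\sigma N.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:frames}.
\end{proof}

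\subsection{Improved algorithm}

Let $\epsilon=10^{-3}$ and assume that $C\ge k/\epsilon$. Set $\sigma=\lfloor\epsilon C/k\rfloor\ge1$ and $\kappa=\epsilon\sigma/C$, so that $\frac{\epsilon^2}{2k}\le\kappa\le\frac{\epsilon^2}{k}$. For $y\in[0,1]$, define
\begin{align*}
\phi(y)&=e^{-1/2}\,\one\{y\le\tfrac12\}-e^{-\epsilon}\,\one\{y\le\epsilon\}+\frac{e^{\epsilon-1}}{\epsilon}\,\one\{y\le1-\epsilon\},\\
\psi(y)&=e^y\Big(\phi(y)-\frac1{e-1}\int_0^1e^x\phi(x)\,dx\Big),\\
f(y)&=\frac{e^y}{e-1}+\kappa\,\psi(y)-\frac12\,\one\{y\le\epsilon\text{ or }y\ge1-\epsilon\}.
\end{align*}
Then $\int_0^1\psi=0$ and $\int_0^1f=1-\epsilon$. Since $0\le\phi\le1/\epsilon$, we have $\kappa|\psi|\le e\epsilon<0.003$. Since $\frac1{e-1}>0.58$, it follows that $f>0$. Hence Alg.~\ref{alg:mid} is well defined.

\begin{algorithm}[t]
\small
Toss a coin that shows heads with probability $\epsilon$\;
\eIf{it shows heads}{
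Draw $y$ uniformly from $(0,\epsilon)$ and $y'$ uniformly from $(1-\epsilon,1)$\;
Simulate $X=M_{Cy}$ and $Y=M_{Cy'}$ by Alg.~\ref{alg:count}\;
Follow $S^-$ or $S^+$, chosen once by a fair coin\;
}{
Draw $y\in(0,1)$ with density $f/(1-\epsilon)$ and follow $M_{Cy}$\;
}
\caption{Randomized online scheduling algorithm for a fixed $k$.}\label{alg:mid}
\end{algorithm}

\begin{theorem}\label{thm:strict}
For every $k\ge2$, we have $R_k\le\frac{e}{e-1}-\frac{10^{-8}}{k}$. This ratio is achieved by Alg.~\ref{alg:rand} when $C<1000k$, and by Alg.~\ref{alg:mid} otherwise.
\end{theorem}
\begin{proof}
For $C<1000k$, the claim follows from Eq.~\eqref{eq:rhogap}. Let $C\ge1000k$, and define
\[
v(y)=\frac{V(Cy)}{\OPT},\qquad\mu(y)=\frac{C\,|M_{Cy}|}{\OPT},\qquad c(y)=\mu(y)+v(y).
\]
By Eq.~\eqref{eq:infinite}, we have $v(y)=\int_0^y\mu$, $v(1)=1$, and $J(M_{Cy})\le c(y)\OPT$. Let
\[
\Lambda(v)=v(\tfrac12)-v(\epsilon)-\frac{1-v(1-\epsilon)}{\epsilon}-2\epsilon.
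\]

First, we bound the gain when the coin shows heads. The schedule $Z$ of Lemma~\ref{lem:frames} gives
\[
V(C/2)\le\frac C2|Z|+H(Z)\le C|Y|+\frac{CG}{2\sigma}+H(X)+2\sigma N.
\]
A transmission carries at most $k$ packets, so $\OPT\ge CN/k$ and $\sigma N\le\epsilon\OPT$. Moreover, $H(X)\le V(Cy)\le v(\epsilon)\OPT$, and $C|Y|/\OPT=\mu(y')$ has mean $(1-v(1-\epsilon))/\epsilon$. Therefore,
\begin{equation}\label{eq:gain}
\frac{\E[G\mid\text{heads}]}{2\OPT}\ge\frac\sigma C\,\Lambda(v).
\end{equation}

Second, we express $\Lambda(v)$ through $c$. Let $v^*(y)=r(1-e^{-y})$. Since $(e^yv(y))'=e^yc(y)$ almost everywhere,
\[
v(x)-v^*(x)=e^{-x}\int_0^xe^y\big(c(y)-r\big)\,dy\qquad(0\le x\le1).
\]
At $x=1$, this reads $\int_0^1e^y(c(y)-r)\,dy=0$. Using it also at $x=\frac12$, $\epsilon$, and $1-\epsilon$, and recalling that $\int_0^1\psi=0$, we get
\begin{equation}\label{eq:lambda}
\Lambda(v)-\Lambda(v^*)=\int_0^1e^y\phi(y)\big(c(y)-r\big)\,dy=\int_0^1\psi(y)c(y)\,dy.
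\end{equation}

Finally, by Eq.~\eqref{eq:mid}, the cost of Alg.~\ref{alg:mid} satisfies
\begin{align*}
\frac{\E[J]}{\OPT}&\le\int_0^1fc+\frac12\int_0^\epsilon c+\frac12\int_{1-\epsilon}^1c-\epsilon\,\frac{\E[G\mid\text{heads}]}{2\OPT}\\
&\overset{(a)}{\le}r+\kappa\int_0^1\psi c-\kappa\,\Lambda(v)\overset{(b)}{=}r-\kappa\,\Lambda(v^*),
\end{align*}
where (a) uses the definition of $f$ and Eq.~\eqref{eq:gain}, and (b) uses Eq.~\eqref{eq:lambda}. Now
\begin{align*}
\Lambda(v^*)&=r\Big(1-e^{-1/2}-(1-e^{-\epsilon})-\frac{e^\epsilon-1}{e\,\epsilon}\Big)-2\epsilon\\
&>1.58\,(0.393-0.001-0.369)-0.002>0.03.
\end{align*}
Hence $\kappa\Lambda(v^*)\ge\frac{0.03\,\epsilon^2}{2k}>\frac{10^{-8}}k$.
\end{proof}

\section{Concluding remarks}

We showed that a relay coding any number of flows can be scheduled within a factor $\frac{e}{e-1}$ of the offline optimum, and that this constant is approached but not attained as the number of flows grows. The upper bound that is uniform in $k$ needs only monotonicity and submodularity of the holding cost.

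Two questions remain. First, we have not determined the rate of convergence. The gap $\frac{e}{e-1}-R_k$ lies between $\Omega(1/k)$ and $\exp(-\Omega(\sqrt{\log k}))$, and our constants are not optimized. Second, our algorithms may transmit several times in a slot. The proofs do not cover a limit on the number of transmissions per slot, or a channel that the adversary can switch off.

\appendices

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

Monotonicity holds because $f$ is non-decreasing. For submodularity, let $x=\max_{s\in I}\{c_s+S(s)\}$ and $u=S(t)$, so that $h_t(S)=f(x-u)$. Define $x'$ and $u'$ in the same way for $S'$, and assume by symmetry that $u\ge u'$. The corresponding maximum equals $\max\{x,x'\}$ for $S\vee S'$, and is at most $\min\{x,x'\}$ for $S\wedge S'$. Hence,
\[
h_t(S\vee S')+h_t(S\wedge S')\le f(\max\{x,x'\}-u)+f(\min\{x,x'\}-u').
\]
\begin{enumerate}
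\item If $x\ge x'$, the right side equals $h_t(S)+h_t(S')$.
\item If $x<x'$, the two arguments $x'-u$ and $x-u'$ lie in the interval $[x-u,\,x'-u']$ and have the same sum as its endpoints. By convexity, the right side is at most $f(x-u)+f(x'-u')=h_t(S)+h_t(S')$.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:slope}}\label{app:slope}

The function $V_t$ is the lower envelope of the lines $z\mapsto J_t^z(S)$, whose slopes are the numbers of transmissions. Near any $z>0$, only finitely many of these lines matter. In the integer-valued case, the same is true near $z=0$, because no schedule with more than $m_t(0)$ transmissions is optimal at a positive price. Thus $V_t$ is concave and non-decreasing, and its right derivative is the smallest slope of a minimizing line, which is $m_t(z)$.

Now let the costs be integer-valued, and let $z>0$ be a breakpoint of $V_t$. Then there are minimizers $S$ and $S'$, both starting at zero, with $S(t)=m<m'=S'(t)$. Let $\delta=m'-m-1\ge0$. The schedule $U=S\vee(S'-\delta)$ makes $m+1$ transmissions, and $L=S\wedge(S'-\delta)$ makes $m'-1$. By submodularity, $J_t^z(U)+J_t^z(L)\le2V_t(z)$, so $U$ is also a minimizer. The equality $J_t^z(U)=J_t^z(S)$ gives
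\[
z=\sum_{\tau=1}^t\big(h_\tau(S)-h_\tau(U)\big),
\]
which is an integer.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $L=\lfloor\sqrt{\log_2k}\rfloor$, $B=2^L$, and $n_j=B^{j-1}$ for $j=1,\dots,L$. Then $\sum_jn_j\le B^L\le k$. Assume that $C>k$.

We construct a random arrival pattern. Burst $j$ places one packet in each of $n_j$ previously unused queues, and burst~1 arrives in slot~1. For $j<L$, draw $T_j$ independently with the distribution in Eq.~\eqref{eq:ski} for $n=n_j$. If burst $j$ has arrived and $T_j\le C/n_j$, then burst $j+1$ arrives $T_j$ slots later. Otherwise, the arrivals end. They also end after burst $L$. \emph{Stage} $j$ starts in the slot of burst $j$ and lasts until just before the next burst, or forever if there is none.

First, consider a deterministic online algorithm, and condition on the history at the start of stage $j$. Let $d\in\{0,1,\dots,\infty\}$ be the number of slots for which the algorithm would idle if nothing else arrived. If the stage has length $T$, the cost incurred during it is at least $n_j\min\{d,T\}+C\cdot\one\{T>d\}$. This expression is non-decreasing in $T$. For $j<L$, we have $T\ge T_j$, so its mean is at least $C$ by Eq.~\eqref{eq:ski}. For $j=L$, we have $T=\infty$, and the cost is again at least $C$.

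Let $\theta=1-\frac1e$. As $C\to\infty$, each $n_jT_j/C$ converges in distribution to an exponential variable with mean one. The probability that stage $j$ occurs therefore tends to $\theta^{j-1}$. Uniformly over all online algorithms, deterministic or randomized,
\[
\frac{\E[J]}C\ge\sum_{j=1}^L\theta^{j-1}-o(1)=e(1-\theta^L)-o(1).
\]

Second, an offline schedule can deliver all packets with one transmission in the slot of the last burst. In each earlier stage $j$, it holds at most $\frac B{B-1}n_j$ packets for $T_j$ slots. Moreover,
\[
\E\Big[\frac{n_jT_j}C\,\one\{T_j\le C/n_j\}\Big]\to\int_0^1xe^{-x}\,dx=1-\frac2e.
\]
Since $\sum_{j\ge1}\theta^{j-1}=e$, we obtain
\[
\frac{\E[\OPT]}C\le1+\frac B{B-1}(e-2)+o(1)\le(e-1)\Big(1+\frac1B\Big)+o(1),
\]
where the last step uses $B\ge2$. Dividing the two estimates and using $1/B\le\theta^L$ gives
\[
\liminf_{C\to\infty}R(k,C)\ge r\,\frac{1-\theta^L}{1+1/B}\ge r(1-2\theta^L)\ge r-4\theta^L.
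\]

\section{Proof of Lemma~\ref{lem:frames}}\label{app:frames}

\emph{Step 1: a formula for the gain.} For a schedule $S$, let $U_i^S=a_i-S$ and $w_i^S(t)=-\min_{0\le s\le t}U_i^S(s)$. By Eq.~\eqref{eq:lindley}, $Q_i^S=U_i^S+w_i^S$. Thus $w_i^S(t)$ is the number of transmissions up to slot $t$ that carry no packet of queue $i$.

Let $W=U_i^X+U_i^Y$. Then $U_i^{S^-}=\lceil W/2\rceil$ and $U_i^{S^+}=\lfloor W/2\rfloor$. Rounding commutes with taking a minimum, so
\[
Q_i^{S^-}(t)+Q_i^{S^+}(t)=W(t)-\min_{0\le s\le t}W(s).
\]
It follows that $G=\sum_{t\ge1}\sum_ig_i(t)$, where
\begin{align}
g_i(t)&=w_i^X(t)+w_i^Y(t)+\min_{0\le s\le t}W(s)\nonumber\\
&=\min_{0\le s\le t}\Big\{Q_i^X(s)+Q_i^Y(s)+\big(w_i^X(t)-w_i^X(s)\big)+\big(w_i^Y(t)-w_i^Y(s)\big)\Big\}.\label{eq:g}
\end{align}
All four terms inside the minimum are non-negative.

\emph{Step 2: the schedule $Z$.} Let $X$ and $Y$ serve each queue in the same first-in first-out order. For $n\ge1$, let \emph{frame} $n$ consist of slots $(n-1)\sigma+1,\dots,n\sigma$. Call a packet \emph{late} if $X$ sends it in some frame $n$ and $Y$ sends it in frame $n+2$ or later. Let $p_i(n)$ be the number of late packets of queue~$i$ that $X$ sends in frame $n$, and let $p(n)=\max_ip_i(n)$.

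Let $Z$ make all the transmissions of $Y$, plus $p(n)$ transmissions in the last slot of each frame $n$. The additional transmissions can carry all the late packets that $X$ sends in frame $n$. Every other packet can leave when it does under $Y$. With this assignment, no packet leaves more than $2\sigma$ slots later than under $X$. By the observation after Eq.~\eqref{eq:lindley}, $H(Z)\le H(X)+2\sigma N$. It remains to prove that
\begin{equation}\label{eq:late}
\sum_{n\ge1}p(n)\le|Y|+\frac G\sigma.
\end{equation}

\emph{Step 3: an inequality for each frame.} Let $d(n)$ be the number of transmissions of $Y$ in frame~$n$. Let $\ell_i(n)$ be the number of packets of queue $i$ that $X$ sends in frame $n$ or earlier and $Y$ sends in frame $n+2$ or later. Let $\ell(n)=\max_i\ell_i(n)$. Then $\ell(n)\ge p(n)$ for $n\ge1$. Also, $\ell(0)=0$, and $\ell(n)=0$ for all large $n$.

Fix $n\ge1$ and a queue $i$ with $\ell_i(n-1)=\ell(n-1)$. Let $u$ be the number of packets of this queue that $X$ sends in frame $n-1$ or earlier and $Y$ sends in frame $n+2$ or later. Then
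\[
u\ge\ell(n-1)-d(n+1),\qquad\ell_i(n)=u+p_i(n).
\]
Define $\gamma(n)=\min\{u,\,p(n)-p_i(n)\}\ge0$. Since
\[
\ell(n)\ge\max\{p(n),\,u+p_i(n)\}=p(n)+u-\gamma(n),
\]
we obtain
\begin{equation}\label{eq:step}
p(n)\le\ell(n)-\ell(n-1)+d(n+1)+\gamma(n).
\end{equation}

\emph{Step 4: charging $\gamma(n)$ to the gain.} For the same $n$ and $i$, we claim that $g_i(t)\ge\gamma(n)$ in every slot $t$ of frame $n+1$. This is clear if $u=0$, so let $u>0$.

Every packet of queue $i$ that $X$ sends in frame $n$ stands behind the $u$ packets in the first-in first-out order, and is therefore late. Hence $X$ sends exactly $p_i(n)$ packets of queue $i$ in frame $n$, while it transmits at least $p(n)$ times in that frame. Consider any $s$ in Eq.~\eqref{eq:g}.
\begin{enumerate}
\item If $s\le(n-1)\sigma$, then frame $n$ lies in $(s,t]$, so $w_i^X(t)-w_i^X(s)\ge p(n)-p_i(n)$.
\item If $(n-1)\sigma<s\le t$, then the $u$ packets have arrived by slot $s$ and $Y$ has not yet sent them, so $Q_i^Y(s)\ge u$.
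\end{enumerate}
This proves the claim. The frames are disjoint and every $g_i(t)$ is non-negative, so $G\ge\sigma\sum_n\gamma(n)$. Summing Eq.~\eqref{eq:step} over $n$ now gives Eq.~\eqref{eq:late}.

\begin{thebibliography}{99}
\small

\bibitem{hsu} Y.-P. Hsu, ``Delay-aware wireless network coding in adversarial traffic,'' arXiv:1911.08078, 2019.

\bibitem{katti} S. Katti, H. Rahul, W. Hu, D. Katabi, M. M\'edard, and J. Crowcroft, ``XORs in the air: Practical wireless network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~16, 2008.

\bibitem{ciftcioglu} E. N. Ciftcioglu, Y. E. Sagduyu, R. A. Berry, and A. Yener, ``Cost-delay tradeoffs for two-way relay networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~10, 2011.

\bibitem{wait} Y.-P. Hsu, N. Abedini, N. Gautam, A. Sprintson, and S. Shakkottai, ``Opportunities for network coding: To wait or not to wait,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, 2015.

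\bibitem{dooly} D. R. Dooly, S. A. Goldman, and S. D. Scott, ``On-line analysis of the TCP acknowledgment delay problem,'' \emph{J. ACM}, vol.~48, 2001.

\bibitem{seiden} S. S. Seiden, ``A guessing game and randomized online algorithms,'' in \emph{Proc. ACM STOC}, 2000.

\bibitem{kkr} A. R. Karlin, C. Kenyon, and D. Randall, ``Dynamic TCP acknowledgment and other stories about $e/(e-1)$,'' \emph{Algorithmica}, vol.~36, 2003.

\bibitem{bjn} N. Buchbinder, K. Jain, and J. Naor, ``Online primal-dual algorithms for maximizing ad-auctions revenue,'' in \emph{Proc. ESA}, 2007.

\bibitem{kmmo} A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, ``Competitive randomized algorithms for nonuniform problems,'' \emph{Algorithmica}, vol.~11, 1994.

\bibitem{bhore} S. Bhore, M. Paw{\l}owski, and S. W. Umboh, ``Online TCP acknowledgment under general delays,'' arXiv:2604.13428, 2026.

\bibitem{lu1} T. Lu, R. Ren, and S. Liu, ``Online covering with maximum delay under subadditive service costs,'' arXiv:2609.32675, 2026.

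\bibitem{lu2} T. Lu, R. Ren, and S. Liu, ``Capacitated multi-level aggregation with maximum delay,'' arXiv:2610.26497, 2026.

\bibitem{wang} W. Wang, B. Li, and B. Liang, ``To reserve or not to reserve: Optimal online multi-instance acquisition in IaaS clouds,'' arXiv:1305.5608, 2013.

\bibitem{lin} M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska, ``Dynamic right-sizing for power-proportional data centers,'' \emph{IEEE/ACM Trans. Netw.}, vol.~21, 2013.

\bibitem{topkis} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, 1978.

\bibitem{hajek} B. Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol.~10, 1985.

\bibitem{altman} E. Altman, B. Gaujal, and A. Hordijk, ``Multimodularity, convexity, and optimization properties,'' \emph{Math. Oper. Res.}, vol.~25, 2000.

\bibitem{murota} K. Murota, \emph{Discrete Convex Analysis}. SIAM, 2003.

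\end{thebibliography}

\end{document}
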